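# Which Age-Gains Should Be Admitted? Thresholds and Arithmetic Progressions in Age-Based Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stationary age-based thinning, each of $M$ transmitters with Bernoulli($\theta$) arrivals takes part in slotted ALOHA when the age-gain of its packet reaches a fixed threshold. We ask whether a threshold is the right rule. We replace it by an arbitrary fixed set of admitted age-gains and allow any causal control of the common transmission probability. Within this family we determine the minimum normalized age of information at both ends of the range of $\theta$. As $\theta\to0$, no set improves on $e/2$, the value known for thresholds when $M\theta\to\infty$. For every fixed $\theta<1$, no threshold improves on $e/2$ as $M\to\infty$. However, admitting only the *multiples of $M$* gives normalized age $\frac1\theta-\frac12+\frac1{2M}$ from a suitable initial state, and this value can be approached from any initial state. For large $M$ it is below $e/2$ once $\theta>0.538$. We prove that it is the exact optimum of the family, for every $M$, when $\theta$ exceeds an absolute constant smaller than one.

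## I. Introduction

Monitoring and control applications need recent information from many sensors that share one channel. Age of information (AoI) measures how old the receiver's knowledge of each sensor is [2]. In large networks it is attractive to let each transmitter decide from its own ages whether to use the channel.

Chen, Gatsis, Hassani and Saeedi Bidokhti [1] introduced the *age-gain* of a packet, which is the reduction in age that its delivery would cause. Their stationary age-based thinning (SAT) admits a packet to slotted ALOHA if its age-gain is at least a fixed threshold. They obtain the normalized average AoI (NAAoI) $e/2$, which is half the best value of stabilized slotted ALOHA.

Related work has largely kept the threshold and varied the transmission probability. Threshold ALOHA [3] uses a constant probability and has optimal NAAoI $1.4169$ [4]. Fixed and adaptive age-gain thresholds for event-driven periodic traffic are studied in [5]. When a new packet is available in every slot, the threshold rules of [6], [7] settle into collision-free schedules, and that of [7] reaches NAAoI $1/2$ in the limit. Both assume $\theta=1$.

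A transmitter that stores a slot index can run round robin, whose NAAoI tends to $1/2$ whenever $M\theta\to\infty$ [8]. Such policies lie outside the family studied here, and we do not improve on them. Our subject is thinning itself, in which all transmitters follow one rule and the age-gain is the only private input.

A threshold looks like the obvious rule, because a larger age-gain makes a packet more valuable. But the age-gain of a delivered packet also determines when its source will next contend. This leads to our question: *which set of age-gains should be admitted?* To our knowledge, it has not been considered before. Our contributions, all for fixed admission sets, are listed below and in Table I.

- We prove a converse for SAT. For every fixed $\theta<1$, no threshold achieves a limiting NAAoI below $e/2$, however the transmission probability is controlled. As $\theta\to0$, the same bound holds for every admission set.
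- We show that an arithmetic progression achieves $\frac1\theta-\frac12+\frac1{2M}$. At $\theta=0.9$ and $M=500$ this is $0.61$, compared with $1.34$ reported for the adaptive policy of [1].
- We prove that this value is exactly optimal for all $M$ and all $\theta$ sufficiently close to one. The bound holds even if the controller sees the entire past of the network.

**Table I. Summary of results**

| Admission set | Regime | NAAoI | Result |
|---|---|---|---|
| Any threshold | $\theta<1$ fixed, $M\to\infty$ | $\ge e/2-o(1)$ | Theorem 1 |
| Any set | $\theta\to0$ | $\ge e/2-o(1)$ | Theorem 1 |
| Multiples of $M$ | Initial ages distinct mod $M$ | $\frac1\theta-\frac12+\frac1{2M}$ | Theorem 2 |
| Any set | $\theta\ge\theta_0$, any $M$ | $\ge\frac1\theta-\frac12+\frac1{2M}$ | Theorem 3 |

Section II gives the model, and Section III relates age to throughput. Sections IV and V treat thresholds and arithmetic progressions. Section VI compares numerical values, and Section VII concludes. Proofs are in the appendices.

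## II. System Model and Notation

We use the model of [1]. At the beginning of each slot $k$, each of $M$ nodes independently receives a packet with probability $\theta\in(0,1]$. The packet has timestamp $k$ and replaces any older one. A packet is delivered if and only if its node is the only one transmitting. After each slot, all nodes learn whether a collision occurred.

The source's age $w_i(k)$ is $0$ if node $i$ has an arrival in slot $k$, and $w_i(k-1)+1$ otherwise. The destination's age $h_i(k+1)$ is $w_i(k)+1$ if node $i$ delivers in slot $k$, and $h_i(k)+1$ otherwise. Initially $w_i(1)=0$, and the integers $h_i(1)\ge0$ are arbitrary. The age-gain is $\delta_i(k)=h_i(k)-w_i(k)$. The NAAoI is
$$J=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\sum_{i=1}^M\mathbb E[h_i(k)].$$

**Definition 1.** A *thinning policy* consists of a fixed set $\mathcal A\subseteq\mathbb N=\{1,2,\dots\}$ and a controller that chooses $p(k)\in[0,1]$. Node $i$ is *admitted* in slot $k$ if $\delta_i(k)\in\mathcal A$. Admitted nodes transmit independently with probability $p(k)$, and the others are silent.

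A *feedback controller* chooses $p(k)$ from $k$ and the past collision feedback. An *informed controller* may use everything that happened before slot $k$, and may randomize.

Let $J^*(M,\theta)$ be the infimum of $J$ over all sets and all feedback controllers. SAT is the case $\mathcal A=[T,\infty)$ with Rivest's controller. All our lower bounds hold for informed controllers.

### A. Notation

Put $\varepsilon=1-\theta$. Let $D(k)$ be the number of admitted nodes, and let $d(k)\in\{0,1\}$ be the number of deliveries in slot $k$.

- A node is a *candidate* in slot $k$ if $h_i(k)\in\mathcal A$, so that an arrival would make it admitted. The number $C(k)$ of candidates is known before the slot begins.
- A slot is *blocked* if some admitted node does not deliver in it. It is *regular* if $C(k)=1$ and it is not blocked.
- A delivery is *fresh* if the packet arrived in the same slot, and *stale* otherwise.
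- A *life* $(u,v)$ is a pair of consecutive delivered timestamps of one node. Its length $\delta=v-u$ belongs to $\mathcal A$. It has a *fresh start* if packet $u$ was delivered in slot $u$.

## III. Lower Bound

In a stationary system, the *rate* of a family of lives is the expected number that start in a given slot. All lives together have rate $S=\mathbb E[d(k)]$, the throughput. We write $\mathbb E^\circ$ and $\Pr^\circ$ for averages over lives. A one-to-one matching that commutes with time shifts preserves rates.

**Lemma 1.** *For every thinning policy with $J<\infty$ there is a stationary system, indexed by $k\in\mathbb Z$, with the same $M,\theta,\mathcal A$ and an informed controller, such that*
$$S\,\mathbb E^\circ[\delta]=M,\qquad J\ge\frac1{2S}\cdot\frac{\mathbb E^\circ[\delta^2]}{\mathbb E^\circ[\delta]^2}+\frac1{2M}.\tag{1}$$

*Proof.* See Appendix A. ∎

In particular $J\ge\frac1{2S}+\frac1{2M}$, as in [1, Proposition 1]. The next bound uses the structure of thinning.

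**Proposition 1.** *In a stationary system, let $z$ be the probability that a slot is blocked. Let $z_0$ be the probability that $C(k)=0$ and slot $k-1$ is not blocked. Then*
$$\theta-S\ge\Big(\tfrac12-\varepsilon(1+\theta^{-2})\Big)z+\theta z_0.\tag{2}$$
*Hence every thinning policy with $\theta\ge0.81$ has $J\ge\frac1{2\theta}+\frac1{2M}$.*

*Proof.* See Appendix B. ∎

## IV. Thinning by a Threshold

The value $1/e$ is not an automatic bound on the throughput, because the admitted traffic is shaped by earlier deliveries. For example, take $\theta=1$, $T=M$, $p\equiv1$ and initial ages $1,\dots,M$. The throughput is then one. The next theorem shows that this advantage disappears for every $\theta<1$.

**Theorem 1.** *For every $\eta>0$ the following hold.*

*(a) For each $\theta_1<1$ there is $M_0$ such that $J\ge e/2-\eta$ for every thinning policy with $\mathcal A=[T,\infty)$, whenever $M\ge M_0$ and $\theta\le\theta_1$.*

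*(b) There is $\theta_2>0$ such that $J\ge e/2-\eta$ for every thinning policy and every $M$, whenever $\theta\le\theta_2$.*

*Proof.* See Appendix C. If the throughput exceeds $1/e$, then a positive fraction of slots have few admitted nodes and are followed by a long period of input above $1/e$. From such a slot, a random burst creates a lasting backlog with probability bounded away from zero. This is incompatible with stationarity. The use of a burst to trigger a lasting backlog is familiar from instability proofs for open systems, such as [10]. ∎

**Remark 1.** Theorem 3 of [1] states that the NAAoI of SAT tends to $e/2$ when $M\theta\to\infty$. Together with part (b), it gives $J^*(M,\theta)\to e/2$ when $\theta\to0$ and $M\theta\to\infty$. In this regime a threshold is therefore an optimal admission set. None of our proofs uses that theorem.

## V. Thinning by an Arithmetic Progression

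Define
$$J_{\rm AP}=\frac1\theta-\frac12+\frac1{2M}.$$

### A. Achievability

The age-gain is a difference of two timestamps. If only multiples of $M$ are admitted, all delivered timestamps of a node lie in one residue class modulo $M$. A node that misses its turn therefore keeps its place. Retaining a slot after a success is an old idea [9], also used in [6], [7]. Here the admission set does the retaining, and it survives random arrivals.

To reach distinct classes from an arbitrary initial state, we also admit very large age-gains.

**Algorithm 1** (integer parameter $R>M$). Use $\mathcal A=M\mathbb N\cup[R,\infty)$ and repeat these steps.

1. Set $p=0$ for $R$ slots.
2. Set $p=1/M$ for $M$ slots.
3. Set $p=1$ until a collision occurs.

**Theorem 2.** *Let $M\ge1$ and $0<\theta\le1$.*

*(a) If the initial ages are distinct modulo $M$, then $\mathcal A=M\mathbb N$ with $p\equiv1$ has no collisions and $J=J_{\rm AP}$.*

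*(b) For arbitrary initial ages, Algorithm 1 satisfies $\limsup_{R\to\infty}J\le J_{\rm AP}$. Hence $J^*(M,\theta)\le J_{\rm AP}$.*

*Proof.* See Appendix D. ∎

**Remark 2.** For large $M$, $J_{\rm AP}<e/2$ when $\theta>2/(e+1)\approx0.538$. For $\theta>0.725$ it is also below the bound $0.88$ stated in [1]. That bound uses a capacity estimate for an infinite Poisson population, and round robin already shows that it cannot cover all decentralized policies. Theorem 2 shows that it fails even for thinning policies.

**Remark 3.** Algorithm 1 serves to show that the initial state does not affect the long-run optimum. We make no claim that it converges quickly.

### B. Exact Optimality

The progression discards almost all packets, including many that are more valuable than those it sends. One might expect to gain by admitting a node that has missed several turns. For $\theta$ close to one, no such change helps.

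**Theorem 3.** *There is an absolute constant $\theta_0<1$ such that, for every $M\ge1$ and $\theta\in[\theta_0,1]$, every thinning policy has $J\ge J_{\rm AP}$. Consequently,*
$$J^*(M,\theta)=\frac1\theta-\frac12+\frac1{2M}.$$

*Proof.* See Appendix E. Let $\Gamma=\min\mathcal A$. We compare each life with the one that would result from admitting exactly the multiples of $\Gamma$. A life can end earlier only by moving its node to another residue class. Such a move has two costs: the node must win a slot against its usual owner, and the vacated class must later be refilled. We show that these costs outweigh the saving, wherever the first non-multiple of $\Gamma$ lies in $\mathcal A$. ∎

We have not optimized $\theta_0$, and the proof gives a value very close to one. For all $\theta\ge0.81$, Proposition 1 shows that $J_{\rm AP}$ is within a factor $2-\theta$ of $J^*$.

## VI. Numerical Comparison

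Table II compares $J_{\rm AP}$ with the simulation results reported in [1]. The adaptive policy (AAT) of [1] changes its threshold over time, so our lower bounds do not apply to it.

**Table II. NAAoI for $M=500$**

| $\theta$ | 0.6 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|
| SAT, simulated in [1] | 1.423 | 1.416 | 1.406 | 1.385 |
| AAT, simulated in [1] | 1.377 | 1.362 | 1.340 | 1.235 |
| Multiples of $M$, Theorem 2 | 1.168 | 0.751 | 0.612 | 0.554 |

## VII. Conclusion and Future Research

The best fixed admission set depends on the arrival rate. A threshold is asymptotically optimal when $1/M\ll\theta\ll1$. Near $\theta=1$ the optimum is given by an arithmetic progression, and in large networks with $\theta<1$ thresholds lose a factor close to $e$.

The optimum at intermediate arrival rates remains open, as does the smallest valid $\theta_0$. It would also be useful to find a fast start-up procedure and to treat admission sets that vary with the feedback.

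## Appendix A. Proof of Lemma 1

View the process of ages, arrivals, transmissions and probabilities $p(k)$ from a uniformly random slot in $\{1,\dots,K\}$. Since $J<\infty$ and $w_i\le h_i$, these laws are tight. Any limit point as $K\to\infty$ is stationary and satisfies the age recursions.

Given the past and $p(k)$, the law of the arrivals and transmissions in slot $k$ is continuous in $p(k)$, so it is preserved in the limit. By Fatou's lemma, the limit has $\sum_i\mathbb E[h_i(k)]\le M^2J$.

In the limit the ages are finite and stationary. Hence, for each node, every slot $k$ lies in $(u,v]$ for exactly one life $(u,v)$. This gives $S\,\mathbb E^\circ[\delta]=M$. For such $k$ we have $h_i(k)\ge k-u$. Thus $M^2J\ge S\,\mathbb E^\circ[\delta(\delta+1)/2]$, which is (1). ∎

## Appendix B. Proof of Proposition 1

If $D(k)=1$, the slot either has a delivery or is blocked. If $D(k)\ge2$, it is blocked and has a delivery with probability at most $1/2$. Therefore
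$$S\le1-\Pr(D(k)=0)-z/2.$$

Arrivals at two candidates block the slot, so $\Pr(C(k)\ge2)\le z/\theta^2$. If slot $k-1$ is not blocked, then $D(k)=0$ with conditional probability $\varepsilon^{C(k)}$. Hence
$$\Pr(D(k)=0)\ge\varepsilon(1-z-z/\theta^2)+\theta z_0,$$
and (2) follows. For $\theta\ge0.81$ the coefficient of $z$ in (2) is positive. Then $S\le\theta$, and (1) completes the proof. ∎

## Appendix C. Proof of Theorem 1

Suppose the theorem fails. By Lemma 1 and passage to a subsequence, there are $\gamma>0$ and stationary systems with $S\ge1/e+5\gamma$ such that either

- (i) $\mathcal A=[T,\infty)$, $M\to\infty$, and $\theta$ converges to a point of $(0,1)$; or
- (ii) $\theta\to0$.

Here $o(1)$ refers to this sequence. The horizon $H$ is a constant that will be chosen last.

**Part 1: Preliminaries.** With $n$ admitted nodes, the delivery probability is at most $(1-1/n)^{n-1}$. Fix $n_0$ such that this is at most $1/e+\gamma$ for $n\ge n_0$.

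In case (i), a node with $h_i(k)<T$ has delivered in the previous $T$ slots, so $C(k)\ge M-T$. If $T\le M/2$ along a subsequence, then $D(k)\to\infty$ in probability, which contradicts the assumption on $S$. So we may assume $T>M/2$.

We use two facts.

*No return.* With probability $1-o(1)$, no node that delivers in slots $0,\dots,H$ is admitted again by slot $H$. In case (i), a return requires a source's age of at least $T-H$, which has probability at most $(H+1)M\varepsilon^{T-H}$. In case (ii), it requires a further arrival, which has probability at most $(H+1)H\theta$.

*No exit.* In case (i), an admitted node stays admitted until it delivers. In case (ii), a given admitted node does so for the next $H$ slots, except with probability at most $H\theta$.

**Part 2: Loaded states.** Put $\beta=1/e+4\gamma$. Let $\mathcal B$ be the event that $d(0)+\dots+d(r-1)\ge\beta r$ for all $r\ge1$. The maximal ergodic theorem gives $\mathbb E[(\beta-d(0))1_{\mathcal B^c}]\ge0$. Hence $\Pr(\mathcal B)\ge S-\beta\ge\gamma$.

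Let $n_1=n_0+r_0$. If $D(0)\ge n_1$, then $D(k)\ge n_0$ for $0\le k<r_0$, except with probability $o(1)$. By the Azuma–Hoeffding inequality, we can fix $r_0$ so that $\Pr(\mathcal B,\ D(0)\ge n_1)\le\gamma/4+o(1)$.

For each node not admitted in slot $0$, define its entry time
$$\tau_i=\min\{k\ge1:\ i\text{ has an arrival in slot }k\text{ and }h_i(0)+k\in\mathcal A\}.$$
Given the history through slot $0$, these times are independent and depend only on future arrivals. Put $Y(r)=\#\{i:\tau_i\le r\}$, and let
$$\mathcal E=\{Y(r)\ge\beta r-n_1\text{ for all }r\le H\}.$$

If there is no return, then $\mathcal B$ and $D(0)<n_1$ imply $\mathcal E$. So eventually $\Pr(\mathcal E,\ D(0)<n_1)\ge\gamma/2$. Call a history through slot $0$ *loaded* if $D(0)<n_1$ and $\mathcal E$ has conditional probability at least $\gamma/4$. Loaded histories have probability at least $\gamma/4$.

**Part 3: A burst.** Fix an integer $\ell\ge2n_1/\gamma$ with $\sum_{r\ge\ell}e^{-\gamma^2r/2}\le1/2$. Put $n_2=\ell+\lceil\ell/\gamma\rceil$ and take $H\ge\ell$. Let $W(r)$ count the nodes with $\tau_i\le r$ that do not deliver in slots $1,\dots,\ell-1$.

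We claim that, given a loaded history, there is an event determined by the arrivals on which
$$W(r)\ge(1/e+2\gamma)r\qquad(\ell\le r\le H),\tag{3}$$
and whose probability is at least a constant $c_0>0$ independent of $H$.

Since $W(r)\ge Y(r)-\ell$, the bound $Y(r)\ge\beta r-n_1$ gives (3) for $r\ge\ell/\gamma$. We must preserve this bound and also cover smaller $r$.

*Case (i).* Put $e_i=\max(1,T-h_i(0))$, so that $\tau_i-e_i$ is geometric on $\{0,1,\dots\}$. As $\mathcal E$ has positive probability, at least $\beta r-n_1$ nodes have $e_i\le r$, for each $r\le H$.

Take the $n_2$ nodes with the smallest $e_i$, and require $\tau_i=\max(e_i,\ell)$ for each. Replacing their entry times by these values does not decrease $Y(r)$ for $r\ge\ell$. By independence, this requirement and the bounds $Y(r)\ge\beta r-n_1$ for $\ell\le r\le H$ hold together with probability at least $(\theta\varepsilon^\ell)^{n_2}\gamma/4$.

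On this event $W(r)\ge\min(n_2,\beta r-n_1)$, which gives (3) for $r<\ell/\gamma$.

*Case (ii).* The variable $Y(\ell)$ is a sum of independent indicators, each of mean at most $\ell\theta=o(1)$. Its mean is at least $\gamma/4$, because $\mathcal E$ forces $Y(\ell)\ge1$. Split the indicators into $n_2$ groups, each of total mean at least $\gamma/(8n_2)$. This shows
$$\Pr(Y(\ell)\ge n_2)\ge\big(1-e^{-\gamma/(8n_2)}\big)^{n_2}.$$

This event and $\mathcal E$ are both decreasing in the independent variables $\tau_i$. They are therefore positively correlated, by Harris's inequality [11]. On their intersection $W(r)\ge n_2-\ell\ge\ell/\gamma$, and the claim follows.

**Part 4: The backlog persists.** Condition also on all arrivals after slot $0$. This does not change the law of the transmission decisions in a slot given the past. By the Azuma–Hoeffding inequality and the choice of $\ell$, with conditional probability at least $1/2$,
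$$\sum_{k=\ell}^{r-1}d(k)1_{\{D(k)\ge n_0\}}\le(1/e+3\gamma/2)r\qquad\text{for all }r\ge\ell.\tag{4}$$

If there are no exits, (3), (4) and induction on $r$ give $D(r)\ge\gamma r/2\ge n_1$ for $\ell\le r\le H$. In case (ii), the conclusion $D(r)\ge n_1$ only needs the first $3H$ entrants not to exit. Indeed, once all of them have entered, at least $2H$ remain admitted through slot $H$. An exit among them has probability $o(1)$.

Let $\mathcal H_t$ be the event that $D(t)<n_1$ and $D(k)\ge n_1$ for $t+\ell\le k\le t+H$. We have shown that $\Pr(\mathcal H_0)\ge\gamma c_0/8-o(1)$. But $\mathcal H_t$ holds for at most $\ell$ out of any $H$ consecutive values of $t$. Stationarity therefore gives $\Pr(\mathcal H_0)\le\ell/H$. Choosing $H>8\ell/(\gamma c_0)$ yields a contradiction. ∎

## Appendix D. Proof of Theorem 2

**(a)** By induction on time, a node is admitted only in slots of its own residue class, where it is alone and delivers at once. Its life lengths are i.i.d. copies of $MN$, where $N$ is geometric on $\mathbb N$ with parameter $\theta$. Its average age is
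$$\frac{\mathbb E[MN(MN+1)]}{2\,\mathbb E[MN]}=\frac{M(2-\theta)}{2\theta}+\frac12=MJ_{\rm AP}.$$

**(b)** Call the state at the beginning of a slot *aligned* if the controller is in Step 3, the ages $h_i$ are a permutation of $1,\dots,M$, and every node had an arrival in the previous slot. Up to relabeling, there is one aligned state.

Step 2 ends in the aligned state if all nodes have arrivals in all its slots and node $n$ alone transmits in the $n$th slot. This has probability at least $\theta^{M^2}(eM)^{-M}$.

In Step 3, suppose all nodes have arrivals in $M$ consecutive slots. Then either a collision occurs, or each node delivers exactly once and the state becomes aligned. Thus, from any state, alignment occurs within $5R$ slots with probability at least $\theta^{2M^2}(eM)^{-M}$, which does not depend on $R$.

From an aligned state, the system evolves as in (a) until some age reaches $R$. If $\theta=1$, this never happens and we are done. Otherwise, let $\tau$ be the time this takes, and end a renewal cycle at the next alignment.

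In (a), at most one life starts per slot, and a life has length at least $R$ with probability at most $\varepsilon^{R/M-1}$. Hence $\mathbb E[\tau]+M\ge\varepsilon^{1-R/M}$.

Complete the lives in progress at time $\tau$ according to the rule in (a). By Wald's identity, each node accumulates expected age at most $MJ_{\rm AP}(\mathbb E[\tau]+M+M/\theta)$ before $\tau$. The rest of the cycle has a geometric tail on the scale $5R$, so it contributes $O(R^2)$, with a constant depending on $M$ and $\theta$. The renewal-reward theorem gives
$$J\le J_{\rm AP}+O(R^2/\mathbb E[\tau]),$$
and the last term vanishes as $R\to\infty$. ∎

## Appendix E. Proof of Theorem 3

For $\theta=1$ the bound follows from (1). Let $\varepsilon>0$ be small, suppose that $J<J_{\rm AP}$, and pass to the stationary system of Lemma 1. In this appendix, $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$, uniformly in $M$, $\mathcal A$ and the controller.

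**Part 1: Preliminaries.** Put $a=\theta-S$. By (2), $a\ge0$ and
$$z\le(2+o(1))a,\qquad\Pr(\text{a slot is not regular})\le2z+z/\theta^2+z_0=O(a).\tag{5}$$
A stale delivery follows a blocked slot, so stale deliveries have rate at most $z$.

A *miss* is a node–slot pair without an arrival. In a regular slot without a fresh delivery, the only candidate misses. We will repeatedly use the following fact, obtained by conditioning slot by slot.

**(P)** If node–slot pairs are selected, each before its slot begins, then the probability that at least $r$ distinct pairs are selected and all of them are misses is at most $\varepsilon^r$.

Let $\Gamma=\min\mathcal A$. For a life $(u,v)$, put $X=(v-u)/\Gamma\ge1$. List the slots congruent to $u$ modulo $\Gamma$ that come after the delivery of packet $u$. Let $N$ be the index of the first one in which the node has an arrival. Given the history through that delivery, $N$ is geometric with parameter $\theta$.

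Call a life a *move* if $X$ is not an integer, and *early* if $X<N$. Every early life is a move. Define the loss and the saving by
$$\Lambda=S\,\mathbb E^\circ\big[((X-1)^2-(N-1)^2)^+\big],\qquad G=S\,\mathbb E^\circ\big[((N-1)^2-(X-1)^2)^+\big].$$

**Part 2: The saving must cover the loss.** Put $\mu=\mathbb E^\circ[X-N]$. A life with a fresh start and $N=1<X$ blocks slot $u+\Gamma$. Hence all lives with $N=1<X$ have rate at most $2z$. Every other life with $X\ne N$ has $X+N-2\ge1$, as does every life with $X\ge2$. It follows that
$$S|\mu|\le\Lambda+G+2z.\tag{6}$$

By (1), the assumption $J<J_{\rm AP}$ gives
$$(1+a/S)\,\mathbb E^\circ[X^2]<(2-\theta)\,\mathbb E^\circ[X]^2.\tag{7}$$
Thus $a=O(\varepsilon)$ and $\operatorname{Var}^\circ(X)\le\varepsilon\,\mathbb E^\circ[X]^2$. Also $\Pr^\circ(X=1)\ge\theta-2z/S=1-o(1)$. Together these imply $\mathbb E^\circ[X]=1+o(1)$, so $\mu=o(1)$.

Now substitute
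$$\mathbb E^\circ[X]=\frac1\theta+\mu,\qquad\mathbb E^\circ[X^2]=\frac{2-\theta}{\theta^2}+2\mu+\frac{\Lambda-G}S$$
into (7), using $\mathbb E^\circ[X^2]\ge1$ in the term containing $a$. We obtain
$$a+\Lambda-G<S|\mu|\,(4\varepsilon/\theta+2|\mu|).$$
By (5) and (6),
$$a+\Lambda<(1+o(1))\,G.\tag{8}$$

In particular $G>0$, so $\mathcal A$ contains non-multiples of $\Gamma$. List them as $b_1<b_2<\cdots$, and put
$$j=\lfloor b_1/\Gamma\rfloor\ge1,\qquad s=\lceil j/10\rceil,\qquad m=10^4j^2.$$

Write $O^*(x)$ for a quantity bounded by $x$ times a fixed polynomial in $j$. Call a quantity *negligible* if it is $O^*(\varepsilon^{j+s})$, and let $\nu$ denote any such quantity. Since $s\ge\max(1,j/10)$, negligible quantities are $o(\varepsilon^j)$, uniformly in $j$.

Every move has $X>j$, so every early life has $N>j$. Hence $G=O^*(\varepsilon^j)$. By (5), (6) and (8),
$$a,\ \Lambda,\ z,\ S|\mu|,\ \Pr(\text{a slot is not regular})\quad\text{are all }O^*(\varepsilon^j).\tag{9}$$

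Lives with a stale start, and lives with $N>j+s$, contribute negligibly to $G$. Let $y$ be the rate of early lives with a fresh start and $N\le j+s$. Then
$$G\le gy+\nu,\qquad g=(j+s-1)^2-(j-1)^2\le j^2.\tag{10}$$

**Part 3: Persistent lives.** Call a life *persistent* if it has a fresh start, $N>s$ and $\delta>b_m$. There are none if $b_m$ does not exist. Let $y_p$ be their rate.

A persistent life starting at $u$ blocks each slot $u+b_l$, $l\le m$, in which its node has an arrival. The probability of at least $m/2$ misses in these slots is at most $2^m\varepsilon^{m/2}$, which is negligible.

Let $B(k)$ be the number of $l\le m$ for which a life with $N>s$ has a fresh start at $k-b_l$. Any eleven such lives require $11s$ distinct misses. Indeed, if two lives of one node shared one of these misses, the later life would start with an arrival where the earlier one requires a miss. By (P),
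$$\Pr(B(k)\ge11)\le m^{11}\varepsilon^{11s},$$
which is negligible because $11s\ge j+s$.

Counting the blocked slots gives
$$\tfrac m2\,y_p\le\mathbb E\big[B(k)1_{\{k\text{ blocked}\}}\big]+\nu\le10z+\nu.$$
Therefore
$$gy_p\le a/100+\nu.\tag{11}$$

**Part 4: The cost of refilling a class.** Suppose $j\ge3$, and put $\lambda=(j-1)^2-(s-1)^2$. We show that
$$\lambda(y-y_p)\le\Lambda+\nu.\tag{12}$$

Consider a life counted in $y$, starting at $u$. Let $v>u$ be the smallest delivered timestamp, of any node, that is congruent to $u$ modulo $\Gamma$. It exists by Poincaré recurrence. Among the lives $(u',v)$ ending at $v$, call the one with the lowest node index the *heir*.

The heir determines $u$, and at most one life has a fresh start at $u$. So heirs have rate $y$. Write $X',N'$ for the variables of the heir.

*Heirs that are not moves.* Here $u'\equiv u\pmod\Gamma$ and $u'\le u$, and the heir belongs to another node. If packet $u'$ is delivered after slot $u$, then slot $u$ is blocked. Otherwise, that node's destination age in slot $u$ is a multiple of $\Gamma$.

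Let $Z(k)=\#\{i:\Gamma\text{ divides }h_i(k)\}$. It follows that slot $u$ is blocked, or $Z(u)\ge2$, or the delivery in slot $u$ ends a move. We claim that this event has probability $O^*(\varepsilon^s)$.

A move with $N<j$ has loss at least $1$. So the rate of moves is at most $\varepsilon^{j-1}+\Lambda=O^*(\varepsilon^s)$.

If $Z(k)=0$ and slot $k$ has a candidate, an arrival at that candidate either blocks the slot or ends a move. With (9), this gives $\Pr(Z(k)=0)=O^*(\varepsilon^s)$.

In the $n$ slots following one delivery of a node, up to and including its next, its age is a multiple of $\Gamma$ at most $n/\Gamma$ times. One more time is possible if the first delivery was stale. Hence
$$\mathbb E[Z(k)]\le M/\Gamma+z=S/\theta+S\mu+z\le1+O^*(\varepsilon^j).$$
The claim now follows from $\Pr(Z\ge2)\le\mathbb E[Z]-1+\Pr(Z=0)$.

The event in the claim is determined by the end of slot $u$, and the early life then needs $j$ further misses. So heirs that are not moves have negligible rate.

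*Heirs that are moves.* We separate three kinds first.

- Those with $N'>j+s$, and those with a stale start and $N'>s$, have negligible rate.
- Those with $N'\le s$, and those with $N'\le j+s$ and $X'>3j$, have loss at least $\lambda$. Their total rate is at most $\Lambda/\lambda$.
- Persistent heirs have rate at most $y_p$.

Every remaining heir has a fresh start, $N'>s$, and $v=u'+b_l$ for some $l\le m$ with $b_l\le3j\Gamma$. Fix $l$.

Suppose $v-u\le4j\Gamma$. There are at most $4j$ possible values of $u-u'$. For each, the early life needs $j$ misses and the heir needs $s$ misses, in different residue classes. By (P), the rate is negligible.

Suppose instead $v-u>4j\Gamma$. The $j$ slots $v-n\Gamma$, $3j<n\le4j$, precede $u'$ and contain no fresh delivery. Either one of them is not regular, or their candidates all miss. By (9) and (P), this has probability $O^*(\varepsilon^j)$. The heir then needs $s$ further misses, so the rate is again negligible.

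Summing over $l$ gives $y\le\Lambda/\lambda+y_p+\nu$, which is (12).

**Part 5: The cost of winning a slot.** Suppose $j\le3$, so that $s=1$. We show that
$$2(y-y_p)\le(1+o(1))a+\nu,\tag{13}$$
and, if $j\ge2$,
$$3(y-y_p)\le(1+o(1))\Lambda+\nu.\tag{14}$$

Let $I=\{l\le m:b_l<(j+1)\Gamma\}$. A non-persistent life counted in $y$ has the form $(u,k)$ with $k=u+b_l$ and $l\in I$. For each $l$, the following cases have negligible rate.

1. Slot $k-\Gamma$ is not regular. This has probability $O^*(\varepsilon^j)$, and the life still needs a miss in the later slot $u+j\Gamma$.
2. Slot $k-\Gamma$ is regular but has no fresh delivery. This requires $j+1$ misses in total.
3. The node with a fresh delivery in slot $k-\Gamma$, called the *owner* of slot $k$, has no arrival in slot $k$. This requires $j+1$ misses.
4. The delivery ending the life is stale. This requires an additional miss in slot $k+1$.
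5. Another life with $N>j$ has a fresh start at $k-b_{l'}$ with $l'\in I\setminus\{l\}$. This requires $2j$ misses.

Call slot $k$ a *contest* if two conditions hold. First, it has an owner, and the owner has an arrival in slot $k$. Second, exactly one life with $N>j$ has a fresh start in $\{k-b_l:l\in I\}$, that life is still in progress, and its node, the *challenger*, has an arrival in slot $k$.

Outside cases 1–5, our life ends with the challenger winning a contest. Let $\kappa$ be the probability that a slot is a contest.

Whether a slot is a contest is determined before its transmission decisions. The owner and the challenger are distinct admitted nodes, so each delivers with probability at most $p(k)(1-p(k))\le1/4$. Thus $y-y_p\le\kappa/4+\nu$. Every contest is blocked, so $\kappa\le z$, and (5) gives (13).

The owner's life has $N=1$. With probability at least $3\theta/4$, the owner fails in slot $k$ and has an arrival in slot $k+1$, so that its life has $X>1$. If $j\ge2$, this forces $X\ge2$ and a loss of at least $1$. Different contests give different lives of owners. Hence $\Lambda\ge3\theta\kappa/4$, which gives (14).

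**Part 6: Conclusion.** We combine (12)–(14) in the form
$$q(y-y_p)\le(1+o(1))(a+\Lambda)+\nu,$$
with $q$ as follows. The last row uses $s\le j/5$.

| $j$ | Bounds used | $q$ | $g$ |
|---|---|---|---|
| $1$ | (13) | $2$ | $1$ |
| $2$ | (13) and (14) | $5$ | $3$ |
| $3$ | (12) and (13) | $6$ | $5$ |
| $4$ to $10$ | (12) | $(j-1)^2$ | $2j-1$ |
| $\ge11$ | (12) | $\ge0.78j^2$ | $\le0.44j^2$ |

In every row $g\le5q/6$. By (10) and (11),
$$G\le\big(\tfrac56+\tfrac1{100}+o(1)\big)(a+\Lambda)+\nu.$$
Comparison with (8) shows that $a+\Lambda$ is negligible. Then $z$, $y_p$ and $y$ are negligible as well.

On the other hand, fresh starts have rate at least $S-z\ge1/2$. After a fresh start at $u$, with probability $\varepsilon^j\theta$ the node misses in slots $u+\Gamma,\dots,u+j\Gamma$ and has an arrival in slot $u+b_1$. It is then admitted in that slot. Either the slot is blocked or the life ends early. Therefore
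$$\tfrac12\theta\varepsilon^j\le z+y+\varepsilon^{j+s}=o(\varepsilon^j).$$
This is impossible when $\varepsilon$ is below an absolute constant. Hence $J\ge J_{\rm AP}$, and Theorem 2(b) gives the value of $J^*$. ∎
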